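# Error reduction by continuous isotonic regression of a hazard rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum smoothed likelihood estimator of a monotone hazard rate is the continuous isotonic regression of a pilot hazard, weighted by the pilot's own survival function. We ask whether the resulting lifetime distribution is at least as close to the truth as the pilot was, for every pilot and every truth with monotone hazard. Closeness is measured by a Csiszár divergence with generator $\Phi\in C^2$, $\Phi''>0$. For increasing hazards the answer is yes if and only if $\Phi''$ is nondecreasing. For decreasing hazards it is yes if and only if $u^2\Phi''(u)$ is nonincreasing. Thus making a hazard increasing never raises Pearson's $\chi^2$ error. With complete data it can raise the Kullback–Leibler error by a factor with supremum exactly $1.2984\ldots$, and the Hellinger error by an arbitrarily large factor. For complete data and each power divergence, we determine whether the worst factor is one, finite or infinite.

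## 1. Introduction

Let $\lambda$ be the hazard rate of a pilot estimate of a lifetime distribution, for instance a kernel estimate, and let

$$S_\lambda(x)=\exp\Big\{-\int_0^x\lambda(y)\,dy\Big\}$$

be its survival function. Suppose that the true hazard $\mu$ is increasing. (Throughout, increasing and decreasing are meant in the weak sense.) The maximum smoothed likelihood estimator (MSLE) $\lambda^*$ maximizes

$$m\mapsto\int(\lambda\log m-m)\,S_\lambda\,dx$$

over increasing hazards $m$. Groeneboom and Jongbloed (2010) identify it with the continuous isotonic regression of $\lambda$ with weight function $S_\lambda$. They then estimate the survival function by $S_{\lambda^*}$ and the density by $\lambda^*S_{\lambda^*}$. Is this distribution a better estimate than the pilot?

Isotonic regression with fixed weights reduces many kinds of error; see Robertson et al. (1988), Sections 1.5 and 1.6. Yang and Barber (2019) characterize the seminorms on $\mathbb R^n$ in which the unweighted regression is a contraction. Closest to our question is the work of Eggermont and LaRiccia (2000) on decreasing *densities*. There the passage from pilot to MSLE is a contraction in the $L^p$ norms and in the Hellinger and Kullback–Leibler distances. For the log-concave projection, Barber and Samworth (2021) prove local Hölder continuity from Wasserstein to Hellinger distance.

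Maximum likelihood estimation of a monotone hazard goes back to Grenander (1956) and Marshall and Proschan (1965). Lopuhaä and Musta (2017) derive the limit distribution of the MSLE in the Cox model. They work under conditions in which it equals the pilot on interior intervals with probability tending to one, so this limit does not distinguish the two estimators.

These results do not answer the question, because changing a hazard also changes the weights. With $\Delta(u,v)=u\log(u/v)-u+v$, the fixed weight inequality reads

$$\int\Delta(\lambda^*,\mu)\,S_\lambda\,dx\le\int\Delta(\lambda,\mu)\,S_\lambda\,dx .$$

The right side is the Kullback–Leibler error of the pilot. The error of the MSLE, however, is $\int\Delta(\lambda^*,\mu)S_{\lambda^*}\,dx$, and we shall see that it can be the larger of the two. In contrast, Pearson's $\chi^2$ error, which plays no part in the definition of the MSLE, never increases.

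Section 2 characterizes the smooth Csiszár divergences that never increase, for both directions of monotonicity, and bounds the possible increase of the power divergences. Section 3 gives consequences for risk, for contaminated distributions and for averages of lifetime densities.

## 2. Main results and some examples

We allow for right censoring. Fix a horizon $\tau\in(0,\infty]$. A *hazard* is a nonnegative function on $(0,\tau)$ that is integrable on $(0,t)$ for every $t<\tau$. No smoothness is assumed. Let $C$ be a censoring time, independent of the lifetime, with law $\nu$ on $(0,\tau]$ and with $H(x)=P(C>x)>0$ for $x<\tau$.

Under the hazard $\lambda$, the law $P_\lambda$ of an observation has a part $H\lambda S_\lambda\,dx$ for failures and a part $S_\lambda\,d\nu$ for censored values. We speak of *complete data* if $C\equiv\tau=\infty$. In that case $P_\lambda$ is the lifetime distribution, with any remaining mass placed at infinity.

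Put $w=HS_\lambda$. Let $\lambda^\uparrow(x)$ and $\lambda^\downarrow(x)$ be the right slopes at $t=x$ of the greatest convex minorant and the least concave majorant, respectively, of the diagram

$$\Big\{\Big(\int_0^tw\,dx,\ \int_0^t\lambda w\,dx\Big):0\le t<\tau\Big\}.\tag{1}$$

For positive continuous $\lambda$ and $w$ on a compact interval, these are the increasing and decreasing MSLE, by Theorem 1 of Groeneboom and Jongbloed (2010). In general we take the construction as the definition.

Let $\Phi\in C^2(0,\infty)$ satisfy $\Phi''>0$ and $\Phi(1)=\Phi'(1)=0$. Write

$$\phi=\Phi',\qquad \psi(z)=\phi(1/z),\qquad p(u,v)=v\,\Phi(u/v),$$

with $p(0,v)=v\Phi(0+)$, $p(u,0)=u\phi(\infty)$ and $p(0,0)=0$. The Csiszár divergence of an estimate $P_\lambda$ from the truth $P_\mu$ is

$$D(\lambda,\mu)=\int_0^\tau H\,p(\lambda S_\lambda,\mu S_\mu)\,dx+\int p(S_\lambda,S_\mu)\,d\nu.\tag{2}$$

The same censoring law is used in (1) and (2). For differentiable $f$ we write $\Delta_f(u,v)=f(u)-f(v)-(u-v)f'(v)$.

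**Theorem 1.** *For $\Phi$ as above, the following are equivalent.*

(a) *$\Phi''$ is increasing.*

(b) *For every horizon and censoring law, every hazard $\lambda$ and every increasing hazard $\mu$,*
$$D(\lambda^\uparrow,\mu)\le D(\lambda,\mu).$$

(c) *With complete data, for every hazard $\lambda$ there is an increasing hazard $\tilde\lambda$ such that $D(\tilde\lambda,\mu)\le D(\lambda,\mu)$ for all increasing hazards $\mu$.*

*The same equivalence holds for decreasing hazards and $\lambda^\downarrow$, with* (a) *replaced by*

(a′) *$u\mapsto u^2\Phi''(u)$ is decreasing.*

The power divergence $D_\alpha$, $\alpha\in\mathbb R$, is defined by $\Phi_\alpha''(u)=u^{\alpha-2}$. Then $2D_2$ is Pearson's $\chi^2$, and $D_{1/2}$ is a multiple of the squared Hellinger distance. Also $D_1(\lambda,\mu)=KL(P_\lambda\|P_\mu)$ and $D_0(\lambda,\mu)=KL(P_\mu\|P_\lambda)$.

For complete data, let $K_\alpha^\uparrow$ be the least constant $K$ such that

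$$D_\alpha(\lambda^\uparrow,\mu)\le K\,D_\alpha(\lambda,\mu)$$

for all $\lambda$ and all increasing $\mu$, with $K_\alpha^\uparrow=\infty$ if there is none. Define $K^\downarrow_\alpha$ analogously, and put

$$\kappa=\max_{b>0}\frac{(1+b)(1-e^{-b})}{b}=1.2984\ldots\tag{3}$$

**Theorem 2.** *With complete data, the constants are as follows.*

| | $\alpha\le0$ | $0<\alpha<1$ | $\alpha=1$ | $1<\alpha<2$ | $\alpha\ge2$ |
|---|---|---|---|---|---|
| $K_\alpha^\uparrow$ | $\infty$ | $\infty$ | $\kappa$ | in $(1,\alpha\kappa^\alpha]$ | $1$ |
| $K_\alpha^\downarrow$ | $1$ | in $(1,\infty)$ | $\infty$ | $\infty$ | $\infty$ |

We do not determine the exact values in the two cells that contain intervals. Three examples supply the infinite entries and the lower bound $\kappa$.

**Example 1. A few long lifetimes.** Let $\mu\equiv1$, and let $\lambda$ be the hazard of the density
$$g(x)=(1-\epsilon)e^{-x}+\epsilon^2e^{-\epsilon x},\qquad 0<\epsilon<\tfrac12 .$$
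This hazard decreases, so (1) is concave and its convex minorant is a chord. The mean of $g$ is $2-\epsilon$, hence $\lambda^\uparrow\equiv1/(2-\epsilon)$.

If $\alpha<1$, then $\Phi_\alpha(u)\le\text{const}\cdot|u-1|$ for $u\ge\frac12$. Therefore $D_\alpha(\lambda,\mu)=O(\epsilon)$, whereas $D_\alpha(\lambda^\uparrow,\mu)$ stays away from zero as $\epsilon\downarrow0$. So $K_\alpha^\uparrow=\infty$ for $\alpha<1$. The example applies to total variation distance as well.

**Example 2. Early failures.** Let $b$ attain the maximum in (3). Let $\lambda$ equal $\delta^{-1}\log(1+b)$ on $(0,\delta)$, zero on $[\delta,b)$, and $2$ on $[b,\infty)$. For small $\delta$, the regression $\lambda^\uparrow$ equals
$$c=\frac{1-S_\lambda(b)}{\int_0^bS_\lambda\,dx}$$
on $(0,b)$ and $2$ afterwards, and $c\to1$ as $\delta\downarrow0$. Let $\mu$ equal $\eta$ on $(0,b)$ and $2$ afterwards. As $\eta\downarrow0$,

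$$D_1(\lambda,\mu)=\frac b{1+b}\log\frac1\eta+O(1),\qquad D_1(\lambda^\uparrow,\mu)=(1-e^{-cb})\log\frac1\eta+O(1).$$

Letting $\eta\downarrow0$ and then $\delta\downarrow0$ gives $K_1^\uparrow\ge\kappa$.

**Example 3. A peak in the hazard.** Let $\lambda$ equal $N>1$ on $[1,2)$ and $1$ elsewhere. Then $\lambda^\downarrow$ equals a constant $c\in(1,2)$ on $(0,2)$ and $1$ afterwards. Let $\mu$ equal $1$ on $(0,2)$ and $\eta<1$ afterwards.

For $\alpha\ge1$ both divergences are finite. As $\eta\downarrow0$, the contributions of $[2,\infty)$ tend to infinity, and
$$\frac{D_\alpha(\lambda^\downarrow,\mu)}{D_\alpha(\lambda,\mu)}\to\Big(\frac{S_{\lambda^\downarrow}(2)}{S_\lambda(2)}\Big)^\alpha=e^{\alpha(1+N-2c)} .$$
Since $N$ is arbitrary, $K_\alpha^\downarrow=\infty$ for $\alpha\ge1$.

The proofs of the theorems rest on four lemmas, which are proved in the Appendix. Call $\Phi$ *moderate* if $\Phi(su)\le\text{const}\cdot(\Phi(u)+u+1)$ for all $u>0$ and $s\in[\frac12,2]$. Every $\Phi_\alpha$ is moderate.

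**Lemma 1.** *Let $\Phi$ be moderate and $1\le K<\infty$. Suppose that for each $t<\tau$ the inequality $D(\lambda^\uparrow,\mu)\le KD(\lambda,\mu)$ holds with horizon $t$ and censoring time $\min(C,t)$, for all strictly positive step functions $\lambda,\mu$ with $\mu$ increasing. Then it holds with horizon $\tau$ and censoring time $C$, for all hazards $\lambda$ and increasing hazards $\mu$. The same is true in the decreasing case.*

The second lemma describes Bayes estimates for finite priors.

**Lemma 2.** *Consider complete data. Let $f_1,\dots,f_m$ be strictly positive probability densities on $(0,\infty)$ with hazards $\mu_i$, and let $\pi_i>0$ sum to one.*

(i) *Let $g$ be a strictly positive probability density, with hazard $\lambda$, such that*
$$\sum_i\pi_i\,\phi(g/f_i)\equiv k\tag{4}$$
*for a constant $k$, and such that all $D(\lambda,\mu_i)$ are finite. Then, up to null sets, $\lambda$ is the only minimizer of $\sum_i\pi_iD(\cdot,\mu_i)$.*

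(ii) *Let $m=2$, $\pi=(1-\epsilon,\epsilon)$, and let $f_2/f_1$ be bounded away from $0$ and $\infty$. Then such a $g$ exists. As $\epsilon\downarrow0$ we have $k=O(\epsilon)$ and, uniformly on $(0,\infty)$,*
$$\frac g{f_1}=1+\frac{k-\epsilon\,\psi(f_2/f_1)}{\phi'(1)}+o(\epsilon).\tag{5}$$

In the last two lemmas, $C\equiv\tau<\infty$, and $\lambda$ and $\mu$ are strictly positive step functions.

**Lemma 3.** *If $\lambda^\uparrow$ is constant, $\mu$ is increasing and $\alpha\ge1$, then $D_\alpha(\lambda^\uparrow,\mu)\le\alpha\kappa^\alpha D_\alpha(\lambda,\mu)$.*

**Lemma 4.** *If $\mu$ is decreasing, then $D_{1/2}(\lambda^\downarrow,\mu)\le240\,D_{1/2}(\lambda,\mu)$.*

**Proof of Theorem 1.** Clearly (b) implies (c).

*Sufficiency of* (a) *and* (a′). We may assume that $\Phi$ is moderate. Under (a), replace $\Phi''(u)$ by $\Phi''(n)$ for $u>n$. Under (a′), replace $u^2\Phi''(u)$ by its value at $1/n$ for $u<1/n$. The new generators are moderate and satisfy the same condition, and their divergences increase to $D$ as $n\to\infty$.

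By Lemma 1 we may then assume that $\tau<\infty$, that $H$ is bounded away from zero, and that $\lambda,\mu$ are strictly positive step functions. Let $\lambda^*$ denote $\lambda^\uparrow$ or $\lambda^\downarrow$. Since (1) is a polygon, $\lambda^*$ is also a strictly positive step function. Write $S,S^*,R$ for the survival functions of $\lambda,\lambda^*,\mu$, and put

$$\rho=\frac{S^*}R,\qquad r=\frac{\lambda^*S^*}{\mu R},\qquad A=S-S^*,\qquad Z(t)=\int_0^t(\lambda-\lambda^*)HS\,dx .$$

The function $Z$ is the vertical gap between the diagram and its minorant or majorant. It is nonnegative in the increasing case and nonpositive in the decreasing case. It vanishes at $0$, at $\tau$, and at every jump of $\lambda^*$.

The function $q=1/(HS^*)$ is increasing, and $(A/S^*)'=-qZ'$. Integration by parts gives

$$U(t):=H(t)A(t)+Z(t)=\frac1{q(t)}\int_{(0,t]}Z\,dq,\qquad t<\tau.\tag{6}$$

So $U$ has the same sign as $Z$.

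By convexity of $\Phi$,

$$D(\lambda,\mu)-D(\lambda^*,\mu)\ge J:=\int_0^\tau H\phi(r)(\lambda S-\lambda^*S^*)\,dx+\int\phi(\rho)A\,d\nu .$$

We rewrite $J$ in terms of hazards, in the spirit of Efron and Johnstone (1990). As $A(0)=0$, the last integral equals $\int_0^\tau H\,(\phi(\rho)A)'\,dx$. Away from the jumps we have

$$-A'=\lambda S-\lambda^*S^*=(\lambda-\lambda^*)S+\lambda^*A,\qquad \rho'=\lambda^*\rho\Big(\frac\rho r-1\Big),\qquad r'=\lambda^*(\rho-r).$$

Hence

$$J=\int_0^\tau\big(\phi(r)-\phi(\rho)\big)\,dZ+\int_0^\tau HA\,a\,dx,$$

where

$$a=\lambda^*\big(\phi(r)-\phi(\rho)\big)+(\phi(\rho))'=\lambda^*\Delta_\psi(1/r,1/\rho).$$

Integrate the first term by parts, and substitute $HA=U-Z$ in the second. The terms $Z\,(\phi(\rho))'$ cancel, leaving

$$J=\int_0^\tau\lambda^*\Big\{U\,\Delta_\psi\Big(\frac1r,\frac1\rho\Big)+Z\,\Delta_\phi(\rho,r)\Big\}dx-\sum_xZ(x)\big\{\phi(r(x+))-\phi(r(x-))\big\}.\tag{7}$$

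Where $Z(x)\ne0$, the function $\lambda^*$ is continuous, so any jump of $r$ is opposite to that of $\mu$. The sum in (7) is therefore nonpositive in both cases.

Under (a), $\phi$ is convex and increasing, so $\psi$ is convex too. Both $\Delta$ terms in (7) are nonnegative, as are $U$ and $Z$.

Since $\psi'(1/u)=-u^2\Phi''(u)$, condition (a′) says that the decreasing function $\psi$ is concave. Then $\phi(u)=\psi(1/u)$ is concave too. Both $\Delta$ terms are nonpositive, as are $U$ and $Z$.

In either case $J\ge0$, which proves (b).

*Necessity of* (a). Assume (c) and fix $u,v>0$. Choose $y_1,y_2>0$ with $y_1/y_2=v/u$. For $i=1,2$, let $\mu_i$ equal $a_i$ on $(0,b-1)$, $y_i$ on $[b-1,b)$, and $\max(y_1,y_2)$ on $[b,\infty)$. For large $b$ we can choose $a_i\in(0,\min(y_1,y_2))$ such that $S_{\mu_1}(b)/S_{\mu_2}(b)=u$. The ratio $f_1/f_2$ of the densities then equals $u$ on $[b,\infty)$ and has left limit $v$ at $b$.

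Let $g$ and $\lambda$ be as in Lemma 2(ii). By (c) and Lemma 2(i), $\lambda$ must itself be increasing.

By (4), $g/f_i$ is constant on $[b,\infty)$, and so equals $\rho_i=S_\lambda(b)/S_{\mu_i}(b)$ there. Its left limit at $b$ is $r_i=c\rho_i/y_i$, where $c=\lambda(b-)$. On $(b-1,b)$ the implicit function theorem shows that $g$ is $C^1$, with

$$\sum_i\pi_i\,\phi'\Big(\frac g{f_i}\Big)\frac g{f_i}\Big(\frac{g'}g+y_i\Big)=0 .$$

Now use $g'/g=\lambda'/\lambda-\lambda\ge-\lambda$ and let $x\uparrow b$. Since $r_i(y_i-c)=c(\rho_i-r_i)$, we obtain $\sum_i\pi_i\phi'(r_i)(\rho_i-r_i)\le0$. By (4), also $\sum_i\pi_i\{\phi(\rho_i)-\phi(r_i)\}=0$. Thus

$$(1-\epsilon)\Delta_\phi(\rho_1,r_1)+\epsilon\,\Delta_\phi(\rho_2,r_2)\ge0 .$$

By (5), $\rho_1$ and $r_1$ are $1+O(\epsilon)$, so the first term is $o(\epsilon)$. Moreover $\rho_2\to u$ and $r_2\to v$. It follows that $\Delta_\phi(u,v)\ge0$. Hence $\phi$ is convex, which is (a).

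*Necessity of* (a′). Assume (c) for decreasing hazards and fix $z,z'>0$. Let $\mu_i$ equal $a_i\ge1$ on $(0,1)$, $1$ on $[1,2)$, $y_i\in(0,1]$ on $[2,2+\delta)$, and $\min(y_1,y_2)$ afterwards. Choose the constants so that $e^{a_1-a_2}=z$ and $y_2/y_1=z'/z$. As before, the hazard $\lambda$ from Lemma 2(ii) must be decreasing.

On $[1,2)$ we have $f_2/f_1=z$, so $g=\gamma f_1$ for a constant $\gamma$, and $\lambda'/\lambda=\lambda-1$. Therefore $\lambda(2-)\le1$. If $X$ has density $f_1$ conditioned on $(2,\infty)$, this inequality reads
$$\gamma\le E\,(g/f_1)(X).$$
Put $Y=(f_2/f_1)(X)$. Letting $\epsilon\downarrow0$ and using (5), we get $E\psi(Y)\le\psi(z)$. Since $EY=z$, this means $E\Delta_\psi(Y,z)\le0$.

With probability $y_1\delta+o(\delta)$ we have $Y=z'+O(\delta)$, and otherwise $Y=z+O(\delta)$. Hence
$$0\ge E\Delta_\psi(Y,z)=y_1\delta\,\Delta_\psi(z',z)+o(\delta).$$
So $\psi$ is concave, which is (a′). □

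**Proof of Theorem 2.** Monotone pilots show that all constants are at least one. By Theorem 1, $K^\uparrow_\alpha=1$ exactly when $\alpha\ge2$, and $K_\alpha^\downarrow=1$ exactly when $\alpha\le0$. In view of the examples, only the finite upper bounds remain. By Lemma 1 we may take $C\equiv\tau<\infty$ and strictly positive step functions.

Differentiating (2) with respect to the horizon, and using $\Delta_{\Phi_\alpha}(su,s)=s^\alpha\Phi_\alpha(u)$, gives

$$D_\alpha(\lambda,\mu)=\int_0^\tau S_\lambda^\alpha\,S_\mu^{1-\alpha}\,p(\lambda,\mu)\,dx.\tag{8}$$

Let $\alpha\ge1$, and let $[s,t)$ be a maximal interval on which $\lambda^\uparrow$ is constant. Its contribution to (8) is $S_\lambda(s)^\alpha S_\mu(s)^{1-\alpha}$ times the divergence of $\lambda(s+\cdot)$ from $\mu(s+\cdot)$ at horizon $t-s$. The same holds with $\lambda^\uparrow$ in place of $\lambda$.

The regression of $\lambda(s+\cdot)$ at this horizon is the constant $\lambda^\uparrow(s+\cdot)$, so Lemma 3 applies. Since $Z(s)=0$, (6) gives $S_{\lambda^\uparrow}(s)\le S_\lambda(s)$. Summing over the intervals yields $K_\alpha^\uparrow\le\alpha\kappa^\alpha$.

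For $0<\alpha<1$, the ratio $\Phi_\alpha/\Phi_{1/2}$ has finite positive limits at $0$, $1$ and $\infty$. So $D_\alpha$ and $D_{1/2}$ are comparable, and Lemma 4 gives $K^\downarrow_\alpha<\infty$. □

## 3. Applications: Risk, contamination and power means

Let $G_n$ be any absolutely continuous estimate of a lifetime distribution $F$, and suppose that both distribution functions stay below one on $[0,\infty)$. Let $\hat G_n$ be the distribution defined by the corresponding MSLE. If $F$ has an increasing hazard and the increasing MSLE is used, then

$$\chi^2(\hat G_n\|F)\le\chi^2(G_n\|F),\qquad KL(\hat G_n\|F)\le\kappa\,KL(G_n\|F).$$

If $F$ has a decreasing hazard and the decreasing MSLE is used, then

$$KL(F\|\hat G_n)\le KL(F\|G_n).$$

So in the decreasing case, imposing the constraint never increases the expected logarithmic loss on a new observation.

These inequalities hold for every sample and every bandwidth, including data-driven ones. Any risk bound for the pilot in these losses therefore passes to the MSLE, with the stated factor. By the proofs above, the inequalities also hold when estimation stops at a finite horizon and the mass beyond it is treated as a single cell.

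Letting $|\alpha|\to\infty$ gives pointwise statements.

**Corollary 1.** *Let $\lambda$ be any hazard.*

(i) *If $\mu$ is increasing and $P_\lambda\le MP_\mu$ as measures, then $P_{\lambda^\uparrow}\le MP_\mu$.*

(ii) *If $\mu$ is decreasing, $0<\epsilon<1$ and $P_\lambda\ge(1-\epsilon)P_\mu$, then $P_{\lambda^\downarrow}\ge(1-\epsilon)P_\mu$.*

**Proof.** Let $\ell_\lambda$ be the density, with respect to $P_\mu$, of the absolutely continuous part of $P_\lambda$. The identity
$$1+\alpha(\alpha-1)D_\alpha(\lambda,\mu)=\int\ell_\lambda^\alpha\,dP_\mu$$
holds if $\alpha<0$. It also holds if $\alpha>1$ and the divergence is finite, in which case $P_\lambda\ll P_\mu$. Apply Theorem 1, take $|\alpha|$th roots, and let $\alpha\to\infty$ in (i) and $\alpha\to-\infty$ in (ii). □

Part (ii) is a robustness property. Suppose that a distribution with decreasing hazard is contaminated by a fraction $\epsilon$ of an arbitrary density. After regression it is still an $\epsilon$-contamination of the original, and hence within total variation distance $\epsilon$ of it. Example 1 shows that for increasing hazards no bound tending to zero with $\epsilon$ is possible.

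Barlow et al. (1963) proved that mixtures preserve a decreasing hazard. This is the case $q=1$ of the next result. Its counterpart for increasing hazards is the harmonic mean of the densities. We use the known fact that normalized power means minimize average power divergence (Amari, 2007).

**Corollary 2.** *Let $f_1,\dots,f_m$ be strictly positive probability densities on $(0,\infty)$, and let $\pi_i>0$ sum to one. Let $g$ be the probability density proportional to $(\sum_i\pi_if_i^q)^{1/q}$, read as the geometric mean if $q=0$.*

(i) *If all $f_i$ have increasing hazards and $q\le-1$, then so does $g$.*

(ii) *If all $f_i$ have decreasing hazards and $q\ge1$, then so does $g$.*

*Each statement fails for every other real $q$.*

**Proof.** The density $g$ satisfies (4) for $\Phi=\Phi_\alpha$ with $\alpha=1-q$. In the stated ranges the divergences are finite, because $\sum_i\pi_ig^\alpha f_i^{1-\alpha}$ is a multiple of $g$, and because $f_i\le g/\pi_i$ if $\alpha=0$. By Lemma 2(i) and Theorem 1(b), the hazard of $g$ equals its own regression.

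Conversely, the necessity proofs used (c) only to conclude that the solutions of (4) have monotone hazards. So the closure property forces (a), respectively (a′), for $\Phi_{1-q}$. □

## Appendix

**Proof of Lemma 1.** The two cases are handled in the same way. Assume $D(\lambda,\mu)<\infty$. Write $D^t$ and $\lambda^t$ for the divergence and the regression at horizon $t<\tau$. Further censoring is a function of the observation, so $D^s\le D^t\le D$ for $s<t$ by the data processing inequality.

Since $\Phi$ is moderate,
$$p(cu,c'v)\le\text{const}\cdot\{p(u,v)+u+v\}$$
for $c,c'$ in any compact subset of $(0,\infty)$. On $[0,t]$ the functions $H,S_\lambda,S_\mu$ are bounded away from zero. Hence $p(\lambda,\mu)$ is integrable there.

Let $E_n$ denote averaging over $2^n$ equal subintervals of $[0,t]$. Put $\lambda_n=E_n\lambda+1/n$ and $\mu_n=E_n\mu+1/n$. These step functions converge to $\lambda$ and $\mu$ almost everywhere and in $L^1$, and $\mu_n$ inherits the monotonicity of $\mu$. The function $p$ is convex, homogeneous and lower semicontinuous, and vanishes on the diagonal. Jensen's inequality therefore gives $p(\lambda_n,\mu_n)\le E_np(\lambda,\mu)$, and so

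$$p(\lambda_nS_{\lambda_n},\mu_nS_{\mu_n})\le\text{const}\cdot\{E_np(\lambda,\mu)+\lambda_n+\mu_n\}.$$

The right side converges almost everywhere and in $L^1$. The left side converges almost everywhere to $p(\lambda S_\lambda,\mu S_\mu)$. Where $(\lambda,\mu)\ne(0,0)$ this follows from continuity of $p$ as a map into $[0,\infty]$, and elsewhere from the bound itself. The survival functions converge uniformly. Dominated convergence now gives $D^t(\lambda_n,\mu_n)\to D^t(\lambda,\mu)$.

The diagrams of $\lambda_n$ converge uniformly to that of $\lambda$, and so do their minorants and majorants. Slopes of convergent convex or concave functions converge wherever the limit is differentiable. Thus $\lambda_n^t\to\lambda^t$ almost everywhere. The weighted integrals of the slopes are heights of the minorants or majorants, and so converge as well. By Scheffé's lemma the convergence holds in $L^1$, so the corresponding survival functions converge. The hypothesis and Fatou's lemma yield
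$$D^t(\lambda^t,\mu)\le KD^t(\lambda,\mu)\le KD(\lambda,\mu).$$

As $t\uparrow\tau$, the minorants decrease to the minorant of the whole diagram, and the majorants increase to its majorant. By the preceding argument, $\lambda^t$ converges to the full regression $\lambda^*$ almost everywhere and in $L^1[0,s]$, for each $s<\tau$. Hence $D^s(\lambda^*,\mu)\le KD(\lambda,\mu)$.

Finally, $\liminf_{s\uparrow\tau}D^s(\lambda^*,\mu)\ge D(\lambda^*,\mu)$. This follows from monotone convergence, together with $H(s)\ge\nu\{\tau\}$ and lower semicontinuity of $p$ for the mass at the horizon. □

**Proof of Lemma 2.** (i) Consider a law with density $\tilde g$ and mass $\beta$ at infinity. By (4) and strict convexity,
$$\sum_i\pi_ip(\tilde g,f_i)\ge\sum_i\pi_ip(g,f_i)+k(\tilde g-g),$$
with strict inequality where $\tilde g\ne g$. The last term integrates to $-k\beta$. The mass at infinity contributes $p(\beta,0)\ge k\beta$, because $\phi(\infty)>k$. This proves (i).

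(ii) For each $k$ in the range of $\phi$, equation (4) has a unique pointwise solution. It is continuous in $k$ and lies between $\phi^{-1}(k)\min_if_i$ and $\phi^{-1}(k)\max_if_i$. So for some $k$ it integrates to one. The ratios $g/f_i$ then lie in a compact subset of $(0,\infty)$ that does not depend on $\epsilon$. In particular the divergences are finite, and
$$\phi(g/f_1)=k+\epsilon\{\phi(g/f_1)-\phi(g/f_2)\}=k+O(\epsilon).$$
Since $g/f_1$ takes values both $\le1$ and $\ge1$, we get $k=O(\epsilon)$, and then $g/f_1=1+O(\epsilon)$. Substituting this in the braces gives (5). □

**Proof of Lemma 3.** Rescale time so that $\lambda^\uparrow\equiv1$. Write $S=S_\lambda$, $g=\lambda S$ and $R=S_\mu$. Then $Z(t)=\int_0^t(g-S)\,dx\ge0$ and $Z(\tau)=0$. We first show that

$$\int_0^tg\,dx\ge\frac1\kappa\int_0^te^{-x}dx,\qquad\int_t^\tau S\,dx\ge\frac1\kappa\int_t^\tau e^{-x}dx.\tag{9}$$

We have $1-S(t)\ge\int_0^tS\,dx\ge tS(t)$. Thus $1-S(t)\ge t/(1+t)$, and (3) gives the first inequality.

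For the second, put
$$Q(t)=1-\int_0^tS\,dx=S(\tau)+\int_t^\tau S\,dx.$$
Then $Q-S=Z\ge0$, so $Q'\ge-Q$ and $Q(t)\ge e^{-t}$. With $L=\tau-t>0$, monotonicity of $S$ gives $Q(t)\le(1+1/L)\int_t^\tau S\,dx$. Hence $\int_t^\tau S\,dx\ge e^{-t}L/(1+L)$, and (3) applies again.

Let $t_\theta$ be the length of the initial interval $\{\mu<\theta\}$. We compare the integrals (8) separately on $(0,t_1)$ and $(t_1,\tau)$, using
$$\frac{\partial p}{\partial v}(u,v)=\frac{1-(u/v)^\alpha}\alpha .$$

*The interval where $\mu<1$.* We need a standard weak majorization inequality. If $k>0$ is bounded and decreasing, and $\int_0^sg\,dx\ge\int_0^sk\,dx$ for all $s\le t$, then $\int_0^tg^\alpha dx\ge\int_0^tk^\alpha dx$. Indeed, $g^\alpha-k^\alpha\ge\alpha k^{\alpha-1}(g-k)$, and $k^{\alpha-1}$ is a positive mixture of indicators of initial intervals. Taking $k=S$ and $k=e^{-x}/\kappa$ gives

$$\int_0^tg^\alpha dx\ge\int_0^tS^\alpha dx,\qquad\int_0^tg^\alpha dx\ge\frac{1-e^{-t}}{\alpha\kappa^\alpha}.$$

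On $(0,t_1)$ we have $1\le R^{1-\alpha}\le e^{(\alpha-1)x}$. Also
$$p(\lambda,\mu)\ge p(\lambda,\mu)-p(\lambda,1)=\frac1\alpha\int_\mu^1\{(\lambda/\theta)^\alpha-1\}\,d\theta,$$
with equality when $\lambda$ is replaced by $1$. Therefore

$$\begin{aligned}\int_0^{t_1}S^\alpha R^{1-\alpha}p(\lambda,\mu)\,dx&\ge\frac1\alpha\int_0^1\!\int_0^{t_\theta}(\theta^{-\alpha}g^\alpha-S^\alpha)\,dx\,d\theta\\
&\ge\frac1{\alpha\kappa^\alpha}\int_0^1\frac{\theta^{-\alpha}-1}\alpha\,(1-e^{-t_\theta})\,d\theta\\
&=\frac1{\alpha\kappa^\alpha}\int_0^{t_1}e^{-x}p(1,\mu)\,dx\\
&\ge\frac1{\alpha\kappa^\alpha}\int_0^{t_1}e^{-\alpha x}R^{1-\alpha}p(1,\mu)\,dx .\end{aligned}$$

*The interval where $\mu\ge1$.* Here

$$p(\lambda,\mu)\ge\frac1\alpha\int_1^\mu\{1-(\lambda/\theta)^\alpha\}_+\,d\theta\ge\frac1\alpha\int_1^\mu\Big(1-\frac\lambda\theta\Big)d\theta,\qquad p(1,\mu)\le\int_1^\mu\Big(1-\frac1\theta\Big)d\theta .$$

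Put $V=e^xS$ and $B=(e^xR)^{1-\alpha}$. The weights in (8) are $V^\alpha e^{-x}B$ for $\lambda$ and $e^{-x}B$ for $\lambda^\uparrow$. On $(t_1,\tau)$ the function $B\,1_{\{\mu>\theta\}}$ is increasing, and hence a positive mixture of indicators of terminal intervals. It therefore suffices to show, for $\theta\ge1$ and $t<\tau$, that

$$\int_t^\tau V^\alpha e^{-x}\Big(1-\frac\lambda\theta\Big)dx\ge\kappa^{-\alpha}\Big(1-\frac1\theta\Big)\int_t^\tau e^{-x}dx.\tag{10}$$

Write $1-\lambda/\theta=(1-1/\theta)+(1-\lambda)/\theta$. By (9) and Jensen's inequality, the first summand contributes at least the right side of (10).

For the second summand, let $Y=\min(t+\xi,\tau)$ with $\xi$ standard exponential. Since $V'=(1-\lambda)V$,
$$\alpha\int_t^\tau V^\alpha e^{-x}(1-\lambda)\,dx=e^{-t}\{EV(Y)^\alpha-V(t)^\alpha\}.$$
With exponent $1$ in place of $\alpha$, the left side is $Z(t)\ge0$. So $EV(Y)\ge V(t)$, and by Jensen's inequality the right side is nonnegative for every $\alpha\ge1$. This proves (10). □

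**Proof of Lemma 4.** We stop when a likelihood ratio leaves a fixed interval, a device familiar from the theory of Hellinger processes (Jacod and Shiryaev, 2003). Write $S,S^*,R$ for the survival functions of $\lambda,\lambda^\downarrow,\mu$, and put
$$d=(\sqrt\lambda-\sqrt\mu)^2,\qquad d^*=(\sqrt{\lambda^\downarrow}-\sqrt\mu)^2,\qquad h=\int_0^\tau\sqrt{SR}\;d\,dx.$$
Since $\Phi_{1/2}(u)=2(\sqrt u-1)^2$, by (8) we have to prove $\int_0^\tau\sqrt{S^*R}\;d^*dx\le240h$. Comparing (2) and (8) at horizon $s$ gives

$$\big(\sqrt{S(s)}-\sqrt{R(s)}\big)^2\le\int_0^s\sqrt{SR}\;d\,dx,\tag{11}$$

and likewise for $S^*$ and $d^*$.

Let $\sigma$ be the first time at which $S/R$ equals $\frac14$ or $4$, with $\sigma=\tau$ if there is none. If $\sigma<\tau$, then (11) gives $\max\{S(\sigma),R(\sigma)\}\le4h$.

The function $m=\mu1_{(0,\sigma)}$ is decreasing. By convexity of $u\mapsto(\sqrt u-\sqrt m)^2$,
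$$\int_0^\tau S\big\{(\sqrt\lambda-\sqrt m)^2-(\sqrt{\lambda^\downarrow}-\sqrt m)^2\big\}dx\ge\int_0^\tau\Big(1-\sqrt{m/\lambda^\downarrow}\Big)dZ\ge0 .$$
For the last step, integrate by parts on each maximal interval where $\lambda^\downarrow$ is constant. There the integrand increases, while $Z\le0$ vanishes at both ends. Consequently
$$\int_0^\sigma R\,d^*dx\le4\int_0^\sigma S\,d^*dx\le4\Big(\int_0^\sigma S\,d\,dx+\int_\sigma^\tau\lambda S\,dx\Big)\le4(2h+4h)=24h .$$

Let $\sigma'$ be the first time in $[0,\sigma]$ at which $S^*=4R$, with $\sigma'=\sigma$ if there is none. Then $\int_0^{\sigma'}\sqrt{S^*R}\;d^*dx\le48h$, which finishes the proof if $\sigma'=\tau$.

Otherwise $R(\sigma')\le48h$. If $\sigma'=\sigma$, this was shown above. If $S^*(\sigma')=4R(\sigma')$, it follows from (11) for $S^*$. Since $d^*\le\lambda^\downarrow+\mu$,
$$\int_{\sigma'}^\tau\sqrt{S^*R}\;d^*dx\le2\sqrt{S^*(\sigma')R(\sigma')}\le4R(\sigma')\le192h .$$
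The two parts add up to at most $240h$. □

## References

Amari, S., 2007. Integration of stochastic models by minimizing α-divergence. Neural Comput. 19, 2780–2796.

Barber, R.F., Samworth, R.J., 2021. Local continuity of log-concave projection, with applications to estimation under model misspecification. Bernoulli 27, 2437–2472.

Barlow, R.E., Marshall, A.W., Proschan, F., 1963. Properties of probability distributions with monotone hazard rate. Ann. Math. Statist. 34, 375–389.

Efron, B., Johnstone, I.M., 1990. Fisher's information in terms of the hazard rate. Ann. Statist. 18, 38–62.

Eggermont, P.P.B., LaRiccia, V.N., 2000. Maximum likelihood estimation of smooth monotone and unimodal densities. Ann. Statist. 28, 922–947.

Grenander, U., 1956. On the theory of mortality measurement, part II. Skand. Aktuarietidskr. 39, 125–153.

Groeneboom, P., Jongbloed, G., 2010. Generalized continuous isotonic regression. Statist. Probab. Lett. 80, 248–253.

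Jacod, J., Shiryaev, A.N., 2003. Limit Theorems for Stochastic Processes, second ed. Springer, Berlin.

Lopuhaä, H.P., Musta, E., 2017. Isotonized smooth estimators of a monotone baseline hazard in the Cox model. J. Statist. Plann. Inference 191, 43–67.

Marshall, A.W., Proschan, F., 1965. Maximum likelihood estimation for distributions with monotone failure rate. Ann. Math. Statist. 36, 69–77.

Robertson, T., Wright, F.T., Dykstra, R.L., 1988. Order Restricted Statistical Inference. Wiley, New York.

Yang, F., Barber, R.F., 2019. Contraction and uniform convergence of isotonic regression. Electron. J. Stat. 13, 646–677.
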